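# Price Experiments under Non-Stationarity: Which Prices Reveal a Change in High-Dimensional Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who monitors a high-dimensional logistic demand model for a change by experimenting with prices from a finite set. Two prices suffice to estimate the model, and existing guarantees treat all larger sets alike. We show that the set decides whether the detection delay depends on the dimension at all. With $d$ covariates, sparsity $s$, $T$ experiments and a change of size $\kappa$, let $D_0=(s\log d+\log T)/\kappa^2$. In the sparse regime, the minimax delay for every price set is of order $\min\{D_0,\kappa^{-4}\log T\}$, $\min\{D_0,\kappa^{-8}\log T\}$ or $D_0$. The first case occurs exactly when, at each price sensitivity, the set supports two price lotteries with the same mean, one of which sells more to every consumer. An explicit sum of arcsines tests this condition, with optimal thresholds $\pi/2$ and $\pi$. For utilities in $[-B,B]$ and prices in a fixed interval, order $e^{B/2}$ prices are necessary and sufficient for a dimension-free delay, and the best such delay is doubly exponential in $B$.

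## 1. Introduction

A firm that personalizes prices must notice when its demand model has gone out of date. Zhao, Jiang, Yu and Chen (2023) study this problem for high-dimensional generalized linear models (GLMs). Their policy draws experimental prices from a set chosen by the seller, and their detector flags a change of size $\kappa$ within $O(s\log(Td)/\kappa^2)$ experiments. They ask only that the set contain two prices. Their delay is also the sample size needed to learn the new model from scratch.

To see why the set might matter, consider a market in which all consumers initially value the product equally. Valuations then split along a few of the many recorded features, and consumers also become more sensitive to price. The split flattens the aggregate demand curve, while the higher sensitivity steepens it. At two prices these effects can cancel exactly. The seller then sees nothing until she has found the relevant features.

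With unbounded utilities, the effects can cancel at every price (Wang and Louis 2003). Pricing models, however, usually bound the utility. This leads to our question: *which experimental prices let the seller notice a change without having to learn it?* We answer it for logistic demand, the model used in the simulations and loan application of Zhao et al. (2023).

### 1.1. List of Contributions

- We determine the minimax detection delay, up to constants, for every finite price set (Theorem 1). The sign of one number, the *lottery margin* of the set, selects among three rates. The lower bounds allow adaptive and personalized choices of price. The dimension-free detector uses neither sparsity nor linearity of the utility.
- For small changes that satisfy a moment condition, any four prices give a dimension-free delay. Three may fail, and two always do (Theorem 2).
- We give an explicit test for the sign of the margin, with optimal constants (Theorem 3). The number of prices needed grows like $e^{B/2}$ in the utility bound $B$ (Corollary 1). The best dimension-free delay is $\exp\{\Theta(e^{B/2})\}\kappa^{-4}\log T$ (Theorem 4).

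Section 2 formulates the problem, Section 3 presents the detector, and Section 4 states the guarantees. Section 5 gives an illustration and Section 6 concludes. Proofs are in the Appendix.

### 1.2. Related Literature

**Dynamic pricing under non-stationarity.** Besbes and Zeevi (2011) and Keskin and Zeevi (2017) study changing demand without covariates. Zhao et al. (2023) add high-dimensional covariates, and Jiang and Zhao (2026) obtain adaptive regret bounds without conditions on the spacing of changes. A familiar obstacle is a single uninformative price (Broder and Rusmevichientong 2012). Here a whole set of prices can be uninformative in aggregate, although it identifies the model. To our knowledge, the effect of the price set on the order of the delay has not been studied.

**Detection in high-dimensional regression.** Rinaldo et al. (2021) study offline localization in sparse linear models. For GLMs, Arpino and Venkataramanan (2026) give an offline method and Lee and Xie (2026) an online one. The closest rate is due to Ingster et al. (2010). They show that a signal of size $n^{-1/4}$ in Gaussian regression is detectable in any dimension, because it inflates a known variance. A binary response has no variance separate from its mean, so that mechanism is unavailable. See Mukherjee et al. (2015) for sparse binary regression.

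**Mixtures of logistic curves.** The flattening caused by heterogeneity is classical (Neuhaus et al. 1991), as are local tests for heterogeneity (Chesher 1984). Follmann and Lambert (1991) relate identifiability of finite logistic mixtures to the number of design points, and Fox et al. (2012) treat continuous regressors. Wang and Louis (2003) find the unbounded mixing law that preserves the logistic shape. We determine when a bounded law can do so on a given finite set.

We use three known tools: the Markov–Krein representation (Krein and Nudelman 1977), Chebyshev–Markov rational functions and their quadrature (Borwein and Erdélyi 1995, Clark 1972), and detectors built by convex duality (Cao et al. 2018). We prove the forms that we need.

**Notation.** Let $\sigma(x)=1/(1+e^{-x})$, with inverse $\operatorname{logit}$. Write $\mathbf 1$ for the vector of ones, $e_j$ for a unit vector, $|E|$ for Lebesgue measure and $a\wedge b=\min\{a,b\}$. Positive constants $c,C$, including those implicit in $\asymp$ and $O(\cdot)$, do not depend on $(s,d,T,\kappa)$.

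## 2. Problem Formulation

### 2.1. Model Setup

Time $t=1,\dots,T$ counts price experiments, with $T\ge4$. The seller observes $z_t\in\mathbb R^d$ and offers a price $p_t$ from $\mathcal P=\{q_1<\dots<q_m\}$, where $m\ge2$. Given the past, $z_t$ and $p_t$, the consumer buys ($y_t=1$) with probability
$$\sigma(z_t^\top\alpha-bp_t).$$
The parameter $(\alpha,b)$ equals $\theta_0=(\alpha_0,b_0)$ up to an unknown time $\tau$, and $\theta_1=(\alpha_1,b_1)$ afterwards. Fix nondegenerate intervals $U=[u_-,u_+]$ and $[b_-,b_+]\subset(0,\infty)$.

**Assumption 1.** The covariates are i.i.d. from an unknown law on $[-1,1]^d$. For $k=0,1$, we have $z^\top\alpha_k\in U$ almost surely and $b_k\in[b_-,b_+]$. Each $\alpha_k$ has at most $s$ nonzero entries, all bounded in absolute value by $2\max_{u\in U}|u|$.

The *size* of the change is
$$\big[\mathbb E\{z^\top(\alpha_1-\alpha_0)\}^2+(b_1-b_0)^2\big]^{1/2}.$$
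Zhao et al. (2023) bound the utility through an $\ell_1$ constraint and impose eigenvalue and moment conditions on $z$. Under those conditions, our size is comparable to $\|\theta_1-\theta_0\|_2$. We bound the utility directly and return to the moment condition in Theorem 2.

**The lottery margin.** Write $q=(q_1,\dots,q_m)^\top$ and
$$S(u,b)=\big(\sigma(u-bq_j)\big)_{j=1}^m,\qquad \mathcal C=\{w\in\mathbb R^m:w^\top\mathbf 1=w^\top q=0\}.$$
Define
$$\rho(b)=\max_{w\in\mathcal C,\ \|w\|_1=1}\ \min_{u\in U}w^\top S(u,b),\qquad \rho=\min_{b\in[b_-,b_+]}\rho(b),$$
with $\rho(b)=-1$ if $m=2$. The function $\rho(b)$ is continuous.

A nonzero $w\in\mathcal C$ is proportional to the difference of two lotteries on $\mathcal P$ with the same mean price. Thus $\rho(b)>0$ says that one of two such lotteries sells strictly more to every consumer.

For three equally spaced prices, $\mathcal C$ is spanned by $w=(1,-2,1)^\top$, and $w^\top S(u,b)$ has the sign of $bq_2-u$. So $\rho(b)$ is positive, zero or negative according as $bq_2$ lies outside $U$, on its boundary or in its interior.

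### 2.2. Monitoring Policies and Performance Metric

A policy chooses $p_t\in\mathcal P$ from the past and $z_t$, possibly at random, and raises an alarm at a stopping time $\widehat\tau$. A delay $n\ge1$ is *achievable* if, for each $\theta_0$, some policy has both of the following properties under every covariate law allowed by Assumption 1.

1. Without a change, $\mathbb P(\widehat\tau\le T)\le1/T$.
2. For every change of size at least $\kappa$ with $n\le\tau\le T-n$, we have $\mathbb P(\widehat\tau\le\tau+n)\ge1-1/T$.

The minimax delay $\mathcal D$ is the smallest achievable $n$. The policy may know $\theta_0$, which models a long pre-change history and strengthens our lower bounds. The detector below needs only an estimate.

## 3. The Certificate-Based Detection Algorithm

### 3.1. What a Change Does to Aggregate Demand

Consider consumers who share the pre-change utility $u_0$. After the change, their utilities have some distribution $\mu$. We call $(u_0,b_0;\mu,b_1)$ a *shift* if $u_0\in U$, $b_0,b_1\in[b_-,b_+]$, and $\mu$ is a finitely supported probability measure on $U$. Put
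$$K^2=\int(u-u_0)^2d\mu+(b_1-b_0)^2,\qquad K_3=\int|u-u_0|^3d\mu+|b_1-b_0|^3,$$
$$W=\Big\|\int S(u,b_1)\,d\mu-S(u_0,b_0)\Big\|_\infty .$$
Here $K$ is the size of the shift, and $W$ is its largest effect on aggregate sales at an experimental price.

**Proposition 1.** *Every shift satisfies:*

- *(i) $W\ge c\rho K^2$, if $\rho>0$;*
- *(ii) $W\ge cK^4$, if $\rho=0$;*
- *(iii) $W\ge cK^2-K_3$, if $m\ge4$.*

*Conversely, for every small $\kappa$, each of the following holds for some shift with $K\in[\kappa,2\kappa]$:*

- *(iv) $W\le\kappa^2$ and $K_3\le2\kappa^3$;*
- *(v) $W\le C\kappa^4$, if $\rho=0$;*
- *(vi) $W=0$ with $u_0$ the midpoint of $U$, if $\rho<0$;*
- *(vii) $W=0$ and $K_3\le2\kappa^3$, if $\rho<0$ and $m\le3$.*

Since $K^4\ge\kappa^2K^2/2-\kappa^4/16$, each of (i)–(iii) gives an inequality
$$W\ge\lambda_1K^2-\lambda_2K_3-\lambda_0\quad\text{for all shifts},\tag{1}$$
with $\lambda_1,\lambda_2\in[0,1]$ and $\lambda_0\ge0$.

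### 3.2. Algorithm Description

Given (1), let $L=1+4|U|$ and
$$\phi(x,y)=\tfrac12\lambda_1(x^2+y^2)-4\lambda_2(|x|^3+|y|^3)-\lambda_0 .$$
A *certificate* for $(v,a_0,a_1)\in U\times[b_-,b_+]^2$ is a pair $(h,h_0)\in\mathbb R^m\times[-1,1]$ with $\|h\|_1\le1$ such that, for all $u\in U$,
$$h^\top S(u,a_0)-h_0\le L(u-v)^2,\qquad h^\top S(u,a_1)-h_0\ge\phi(u-v,a_1-a_0).\tag{2}$$
These constraints are linear in $m+1$ unknowns, and Lemma EC.2 shows that they are always feasible. A certificate weights the sales at different prices so that increases and decreases in utility cannot cancel.

**Algorithm 1.** *Input:* a function $\widehat u(z)$, taking finitely many values in $U$, that estimates $z^\top\alpha_0$ from earlier data.

Let $\mathcal G$ be a grid of $T$ equally spaced points spanning $[b_-,b_+]$. For $t=1,\dots,T$:

- **A. Experiment.** Draw $j_t$ uniformly from $\{1,\dots,m\}$ and offer $q_{j_t}$.
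- **B. Scoring.** For each $(a_0,a_1)\in\mathcal G^2$, record $X_t=h_{j_t}y_t-h_0/m$, using a fixed certificate for $(\widehat u(z_t),a_0,a_1)$.
- **C. Detection.** Raise an alarm if, for some $(a_0,a_1)$ and some $1\le n\le t/2$,
$$\sum_{i=t-n+1}^tX_i-\sum_{i=t-2n+1}^{t-n}X_i>9\sqrt{n\log T}.$$

**Proposition 2.** *Assume (1). Let $\varepsilon^2=\mathbb E\{\widehat u(z)-z^\top\alpha_0\}^2$ and*
$$\Delta=\mathbb E\,\phi\big(z^\top\alpha_1-\widehat u(z),\,b_1-b_0\big)-L\varepsilon^2 .$$

- *(i) Without a change, Algorithm 1 raises an alarm with probability at most $1/T$.*
- *(ii) If $\Delta>0$, $n\ge C_0m^2\Delta^{-2}\log T$ and $n\le\tau\le T-n$, then $\mathbb P(\widehat\tau\le\tau+n)\ge1-1/T$.*

*The constant $C_0$ depends only on $b_\pm$ and $\max_j|q_j|$.*

If $\rho>0$ and $\varepsilon\le c\kappa$, then $\Delta\ge c\kappa^2$, so the delay is $O(\kappa^{-4}\log T)$ without knowledge of $s$ or $\kappa$. Under the assumptions of Zhao et al. (2023), their Lasso estimator reaches this accuracy from $O(s\log(Td)/\kappa^2)$ experiments. The dimension then affects only the amount of data needed *before* the change.

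## 4. Theoretical Guarantees

### 4.1. The Minimax Detection Delay

Recall that $D_0=(s\log d+\log T)/\kappa^2$.

**Theorem 1.** *There is $\kappa_0>0$ such that, if $\kappa\le\kappa_0$, $s\ge2$, $d\ge\max\{s^4,\kappa^{-1}\}$ and $D_0\le T$, then*
$$\mathcal D\asymp\begin{cases}D_0\wedge\kappa^{-4}\log T,&\rho>0,\\ D_0\wedge\kappa^{-8}\log T,&\rho=0,\\ D_0,&\rho<0.\end{cases}$$
*The constants depend only on $\mathcal P$, $U$ and $b_\pm$.*

For $d\ge T$, the rate $D_0$ is that of Zhao et al. (2023). It is therefore optimal throughout this range exactly when $\rho<0$. Otherwise, at fixed $\kappa$, it can be improved by a factor of order $s\log d/\log T$.

The distinction already arises inside their model. For $s=2$ and fixed $\kappa$, our hard instances have bounded $\ell_1$ norm and an intercept together with independent, centered, bounded covariates. They meet the covariate and parameter conditions of that paper with constants free of $d$ and $T$.

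As $\kappa\to0$, the hidden changes in Proposition 1(vi) move a few consumers by a large amount. A moment condition limits this. Fix $\delta\in(0,1]$ and $M\ge2$, and let $\mathcal D^\circ$ be the minimax delay for changes that also satisfy
$$\mathbb E|z^\top(\alpha_1-\alpha_0)|^3+|b_1-b_0|^3\le M\kappa^{2+\delta}.\tag{3}$$
Assumption 2 of Zhao et al. (2023) implies (3), for suitable $\delta$ and $M$, whenever the size is at most $2\kappa$.

**Theorem 2.** *Under the conditions of Theorem 1, with constants also depending on $\delta$ and $M$:*

- *(i) $\mathcal D^\circ\asymp D_0\wedge\kappa^{-4}\log T$ if $m\ge4$ or $\rho>0$;*
- *(ii) $\mathcal D^\circ\asymp D_0$ if $m\le3$ and $\rho<0$.*

**A Sketch of Proofs.** The argument has three steps.

*Step 1: Linearize the mixture.* The aggregate log-odds at price $p$ equal an affine function of $p$ minus $\int_E\sigma(u-b_1p)\,du$. Here $E\subset U$ has measure comparable to the variance of $\mu$. Vectors in $\mathcal C$ remove the affine part, and a positive margin leaves a signal of order $|E|$. At zero margin, $E$ can crowd around the zeros of $w^\top S$, and the signal drops to $|E|^2$.

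*Step 2: Turn the signal into a test.* The minimax theorem converts (1) into certificates. Their scores are bounded scalars, so no dimension enters.

*Step 3: Hide the shift among the covariates.* In each of $s-1$ market segments, the new utility depends on one unknown feature. Before order $s\log d/\kappa^2$ experiments, the posterior over features remains diffuse. Each experiment then carries essentially only $O(W^2)$ information about the change.

### 4.2. How Many Prices Are Needed

The sign of the margin can often be read from the two extreme consumers. Define
$$A(b)=\max\Big\{\sum_{j=1}^m\arcsin\sqrt{\sigma(u_--bq_j)},\ \ \sum_{j=1}^m\arcsin\sqrt{1-\sigma(u_+-bq_j)}\Big\}.$$
The first sum involves the chance that the least eager consumer buys. The second involves the chance that the most eager consumer declines.

**Theorem 3.** *If $A(b)\ge\pi$, then $\rho(b)>0$. If $A(b)\le\pi/2$, then $\rho(b)<0$. Neither constant can be improved.*

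Now let $U=[-B,B]$, and restrict prices to a fixed nondegenerate interval $I=[p_-,p_+]\subset[0,\infty)$.

**Corollary 1.** *Every set of $m\ge4e^{B/2}$ prices in $I$ has $\rho>0$. Every set of $m\le\frac\pi2e^{(B-b_-p_+)/2}$ prices in $I$ has $\rho<0$.*

Enough prices therefore always remove the dimension. The next result measures the cost of doing so.

**Theorem 4.** *There are $c,C>0$, depending only on $I$ and $b_\pm$, such that for $B\ge C$ and $\kappa\le\kappa_0(B,I,b_\pm)$,*
$$\frac T2\wedge\frac{\exp(ce^{B/2})\log T}{\kappa^4}\ \le\ \inf_{\mathcal P\subset I\text{ finite}}\ \sup_{s,d}\ \mathcal D\ \le\ \frac{\exp(Ce^{B/2})\log T}{\kappa^4}.$$

## 5. A Numerical Illustration

The main simulation of Zhao et al. (2023) has utilities in $[0,6]$, sensitivities in $[0.25,0.5]$ and experimental prices in $[1,15]$. We evaluate Theorem 3 on these ranges.

For $\mathcal P=\{3,6,9,12,15\}$, we have $A(0.3)\approx1.48<\pi/2$. Some changes therefore leave aggregate sales unchanged at all five prices, and the minimax delay grows with the dimension.

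For $\mathcal P=\{1,2,\dots,15\}$, every admissible $b$ has $A(b)\ge\sum_{j=1}^{15}\arctan(e^{-j/4})\approx3.20>\pi$. The delay is then bounded independently of the dimension.

## 6. Conclusion and Discussion

Price sets that give the same rate for estimating logistic demand can give different rates for monitoring it. The lottery margin determines the rate, and the number of prices needed for a positive margin grows exponentially with the utility range.

Our results concern detection delay, and we claim no improvement in regret. After an alarm, the seller must still learn the new model. Theorem 4 also shows that worst-case dimension-free detection is practical only for moderate utility ranges. Theorem 2 leaves out the borderline case $m=3$, $\rho=0$, and we have not treated price sensitivities that vary across consumers.

# Appendix

Section A collects identities for logistic curves. Sections B and C prove the two propositions, and Sections D–F prove the theorems. Throughout, $\bar u$ and $V$ denote the mean and variance of $\mu$.

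## A. Properties of Logistic Mixtures

**Lemma EC.1.** *For a finitely supported probability measure $\mu$, there are $a\in\mathbb R$ and a finite union $E$ of intervals in the convex hull of its support such that*
$$\operatorname{logit}\int\sigma(u-x)\,d\mu=a-x-\int_E\sigma(u-x)\,du\qquad(x\in\mathbb R).$$
*Moreover, $|E|\ge\log(1+V)$.*

**Proof.** Let $\mu$ have masses $\mu_i>0$ at $u_1<\dots<u_k$. Set
$$N_0(t)=\sum_i\frac{\mu_i}{e^{u_i}-t},\qquad N_1(t)=\sum_i\frac{\mu_ie^{u_i}}{e^{u_i}-t}=1+tN_0(t).$$
On each $(e^{u_i},e^{u_{i+1}})$, both functions increase from $-\infty$ to $\infty$. Call their zeros there $t_i$ and $t_i'$, respectively. Since $N_1(t_i)=1$, we have $t_i'<t_i$. Both numerators have degree $k-1$, so there are no other zeros.

With $a=\log\int e^ud\mu$, the aggregate odds are therefore
$$\frac{N_1(-e^x)}{e^xN_0(-e^x)}=e^{a-x}\prod_{i<k}\frac{e^x+t_i'}{e^x+t_i}.$$
Taking logarithms proves the identity with $E=\bigcup_i[\log t_i',\log t_i]$. Letting $x\to-\infty$ gives
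$$e^{|E|}=\int e^ud\mu\int e^{-u}d\mu=\iint\cosh(u-u')\,d\mu\,d\mu\ge1+V.\qquad\square$$

We use two further identities. With $\Gamma(v,b)=\operatorname{diag}\{\sigma'(v-bq_j)\}$, direct calculation gives
$$\Gamma(v,b)^{-1}\{S(u,b)-S(v,b)\}=(e^{u-v}-1)\mathbf 1-4\sinh^2\!\Big(\frac{u-v}2\Big)S(u,b).\tag{EC.1}$$

Next, fix $b$ and put $x_j=e^{bq_j}$, $Q(t)=\prod_j(t+x_j)$ and $G_w(t)=\sum_jw_j/(t+x_j)$. By partial fractions, $w\mapsto G_w$ is a bijection from $\{w:w^\top\mathbf 1=0\}$ onto $\{P/Q:\deg P\le m-2\}$. For such $w$,
$$w^\top S(u,b)=e^uG_w(e^u),\qquad\int_0^\infty G_w(t)\,dt=-b\,w^\top q.\tag{EC.2}$$

## B. Proof of Proposition 1

All purchase probabilities lie in a compact subinterval of $(0,1)$, on which the logit is Lipschitz. Taylor's theorem gives $\|S(\bar u,b_1)-S(u_0,b_0)\|_\infty\le W+V$. Comparing logits at $q_1$ and $q_m$ yields
$$|\bar u-u_0|+|b_1-b_0|\le C(W+V),\qquad\text{and hence}\qquad K^2\le C(W+V).\tag{EC.3}$$
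Vectors in $\mathcal C$ annihilate affine functions of price. Lemma EC.1 therefore gives
$$V\le C|E|,\qquad\Big|\int_Ew^\top S(u,b_1)\,du\Big|\le CW\quad(w\in\mathcal C,\ \|w\|_1=1).\tag{EC.4}$$

**Part (i).** Taking the maximizer in $\rho(b_1)$ gives $\rho|E|\le CW$. Since $\rho\le1$, (EC.3) and (EC.4) give $K^2\le CW/\rho$.

**Part (ii).** It suffices to show that, uniformly in $b$ and measurable $E\subset U$,
$$|E|^2\le C\max_{w\in\mathcal C,\ \|w\|_1=1}\Big|\int_Ew^\top S(u,b)\,du\Big|.$$
Indeed, this gives $V\le C\sqrt W$, and so $K^2\le C\sqrt W$.

Suppose instead that the maximum is $o(|E_n|^2)$ along a sequence $(b_n,E_n)$ with $|E_n|>0$. As $\rho(b_n)\ge0$, choose $w_n\in\mathcal C$ with $\|w_n\|_1=1$ and $g_n=w_n^\top S(\cdot,b_n)\ge0$ on $U$. Let $\nu_n$ be the uniform law on $E_n$. Along a subsequence, $b_n\to b$, $w_n\to w$ and $\nu_n\to\nu$ weakly. Then
$$\int\widetilde w^\top S(u,b)\,d\nu=0\quad\text{for all }\widetilde w\in\mathcal C.\tag{EC.5}$$
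In particular, $\nu$ is supported on the finitely many zeros of $g=w^\top S(\cdot,b)\ge0$.

A simple zero of $g$ carries no mass. On a small relatively open interval $J\subset U$ around it, $|g_n'|\ge a>0$ for large $n$. Since $g_n\ge0$,
$$o(|E_n|^2)=\int_{E_n}g_n\ge\frac a2|E_n\cap J|^2 .$$
Thus $\nu_n(J)\to0$, and so $\nu(J)=0$.

The support of $\nu$ therefore consists of multiple zeros $u_1,\dots,u_k$ of $g$, and (EC.2) gives $2k\le m-2$. Let $R(t)=\prod_i(t-e^{u_i})$. Choose $\lambda$ such that $(1-\lambda R^2)/Q$ has integral zero on $(0,\infty)$. This function is $G_{\widetilde w}$ for some $\widetilde w\in\mathcal C$, and it is positive at every $e^{u_i}$. This contradicts (EC.5).

**Part (iii).** Since $\sigma''$ has only one zero, a line meets a logistic curve at most three times. Thus $S(u,b)\notin\operatorname{span}(\mathbf 1,q)$ when $m\ge4$. By compactness, for every $(u_0,b_1)$ some $w\in\mathcal C$ with $\|w\|_1=1$ has $w^\top S(u_0,b_1)\ge c$.

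Put $X^2=\int(u-u_0)^2d\mu$ and $Y=b_1-b_0$. By (EC.1), for some scalar $a$,
$$\Gamma(u_0,b_1)^{-1}\Big\{\int S(u,b_1)d\mu-S(u_0,b_0)\Big\}=a\mathbf 1-Yq-X^2S(u_0,b_1)+O(K_3+Y^2).$$
Multiplying by $w^\top$ gives $X^2\le C(W+K_3+Y^2)$. By (EC.3), the same bound holds for $X^2+|Y|$. Now use $CY^2\le|Y|/2+C^2|Y|^3/2$ to obtain $X^2+|Y|\le C'(W+K_3)$. As $Y$ is bounded, this proves (iii).

**Part (iv).** Take $u_0$ to be the midpoint of $U$, $b_1=b_0$, and $\mu$ uniform on $\{u_0-\kappa,u_0+\kappa\}$.

**Parts (v) and (vi).** Choose $b$ with $\rho(b)=\rho\le0$, and let $\Pi$ be the orthogonal projection onto $\mathcal C$. By separation, the convex hull of $\{\Pi S(u,b):u\in U\}$ contains $0$. Hence there are $u_1,\dots,u_k\in U$ and $\nu_i>0$ with $\sum_i\nu_iS(u_i,b)\in\operatorname{span}(\mathbf 1,q)$. The coordinates of this vector strictly decrease with price. After rescaling,
$$\sum_i\nu_iS(u_i,b)=a\mathbf 1-q.\tag{EC.6}$$

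If $\rho=0$, take any interior $u_0\notin\{u_1,\dots,u_k\}$. If $\rho<0$, take the midpoint. In the latter case, $0$ is interior, relative to $\mathcal C$, to the hull of finitely many $\Pi S(u_i,b)$, and this persists under small perturbations. We may then assume in (EC.6) that $u_i\ne u_0$ and that the $\Pi S(u_i,b)$ span $\mathcal C$. For $m=2$, one point suffices.

Set $(b_0,b_1)=(b,b+\epsilon)$ if $b<b_+$, and $(b_0,b_1)=(b-\epsilon,b)$ otherwise. Define
$$\mu=\Big(1-\sum_i\eta_i\Big)\delta_v+\sum_i\eta_i\delta_{u_i},\qquad F(v,\eta,\epsilon)=\int S(u,b_1)\,d\mu-S(u_0,b_0).$$
Then $F(u_0,0,0)=0$. Let $r_i=4\sinh^2\{(u_i-u_0)/2\}>0$. By (EC.1), the partial derivatives of $\Gamma(u_0,b)^{-1}F$ at this point, in $v$, $\eta_i$ and $\epsilon$, are
$$\mathbf 1,\qquad(e^{u_i-u_0}-1)\mathbf 1-r_iS(u_i,b),\qquad-q.$$
By (EC.6), the derivative annihilates a direction with $\dot\eta_i=\nu_i/r_i>0$, $\dot\epsilon=1$ and a suitable $\dot v$.

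Along this direction, small $\epsilon>0$ gives valid shifts with $W=O(\epsilon^2)$ and $K^2\sim\epsilon\sum_i\dot\eta_i(u_i-u_0)^2$. By continuity, $K$ takes every small positive value. This proves (v).

If $\rho<0$, the derivative is onto $\mathbb R^m$. The implicit function theorem gives a smooth curve in $\{F=0\}$ with the same tangent. Along it $W=0$, the $\eta_i$ are positive, and $K$ has the same expansion. This proves (vi).

**Part (vii).** By continuity, choose $b_1\in(b_-,b_+)$ with $\rho(b_1)<0$. Let $\mu$ be uniform on $\{v-\kappa,v+\kappa\}$, and let $\ell(v)$ be the vector of logits of $\int S(u,b_1)d\mu$.

If $m=3$, then $\mathcal C=\mathbb Rw$, and $w^\top S(\cdot,b_1)$ takes opposite signs at two interior points of $U$. By Lemma EC.1, so does $w^\top\ell(\cdot)$ for small $\kappa$. Choose a zero $v$ between these points. If $m=2$, let $v$ be the midpoint of $U$.

In both cases $\ell(v)=u_0\mathbf 1-b_0q$ for some $(u_0,b_0)$, so $W=0$. Taylor's theorem gives $(u_0,b_0)=(v,b_1)+O(\kappa^2)$. For small $\kappa$ the shift is therefore valid, with $K\in[\kappa,2\kappa]$ and $K_3\le2\kappa^3$. $\square$

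## C. Proof of Proposition 2

**Lemma EC.2.** *Under (1), a certificate exists for every $(v,a_0,a_1)$.*

**Proof.** Let $\mu_0,\mu_1$ be finitely supported laws on $U$, and let $u_0$ be the mean of $\mu_0$. We have $\|\int S(u,a_0)d\mu_0-S(u_0,a_0)\|_\infty\le\operatorname{Var}(\mu_0)$, and
$$(u-u_0)^2\ge\tfrac12(u-v)^2-(u_0-v)^2,\qquad|u-u_0|^3\le4|u-v|^3+4|U|(u_0-v)^2 .$$
Applying (1) to the shift $(u_0,a_0;\mu_1,a_1)$ gives
$$\max_{\|h\|_1\le1}h^\top\Big\{\int S(u,a_1)d\mu_1-\int S(u,a_0)d\mu_0\Big\}\ge\int\phi(u-v,a_1-a_0)\,d\mu_1-L\int(u-v)^2d\mu_0 .$$
The vector in braces and the right side range jointly over a compact convex subset of $\mathbb R^{m+1}$. By the minimax theorem, a single $h$ works for all $(\mu_0,\mu_1)$.

Put $h_0=\max_{u\in U}\{h^\top S(u,a_0)-L(u-v)^2\}$, which lies in $[-1,1]$. The first inequality in (2) holds by definition. The second follows by taking point masses. $\square$

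**Proof of Proposition 2.** For each $(a_0,a_1)$, the scores are independent and lie in $[-2,2]$. By Hoeffding's inequality, a statistic in step C deviates from its mean by $9\sqrt{n\log T}$ in a given direction with probability at most $T^{-5}$. Without a change, each has mean zero, and there are at most $T^4$ of them. This proves (i).

For (ii), take $a_0,a_1\in\mathcal G$ nearest to $b_0,b_1$. Given $z_t$, a score has mean $\{h^\top S(u,b)-h_0\}/m$, where $(u,b)$ are the current utility and sensitivity. By (2), the mean rises at the change by at least $(\Delta-C/T)/m$, with $C$ depending only on $b_\pm$ and $\max_j|q_j|$.

Also, (2) implies $\Delta\le2$, so $1/T\le1/n\le2\Delta/C_0$. For large $C_0$, the rise is at least $\Delta/(2m)$. The statistic with window $n$ at time $\tau+n$ then has mean at least $18\sqrt{n\log T}$. Hoeffding's inequality completes the proof. $\square$

## D. Proofs of Theorems 1 and 2

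**Lemma EC.3.** *If $\kappa\le1$ and $d\ge\max\{2,s,\kappa^{-1}\}$, then $\mathcal D\le CD_0$.*

**Proof.** Draw prices uniformly. Let $\mathcal N$ consist of the $s$-sparse parameters with entries of $\alpha$ on a grid of mesh $\eta/s$ and $b$ on a grid of mesh $\eta$, within the coordinate bounds of Assumption 1. For $\eta=c_1\kappa^2$, we have $\log|\mathcal N|\le Cs\log d$.

Let $\Lambda_t(\theta)$ be the likelihood ratio of $\theta$ against $\theta_0$ on the last $n$ observations. Raise an alarm when some $\theta\in\mathcal N$ has $\Lambda_t(\theta)\ge|\mathcal N|T^2$. Markov's inequality bounds the false alarm probability by $1/T$.

The price is independent of $z$ and has positive variance. So the one-observation Hellinger affinity between $\theta_0$ and $\theta_1$ is at most $1-c\kappa^2$. The Bernoulli log-likelihood is 1-Lipschitz in the logit. Hence, for small $c_1$, rounding $\theta_1$ to $\theta\in\mathcal N$ gives
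$$\mathbb E\,\Lambda_{\tau+n}(\theta)^{-1/2}\le\{e^{C\eta}(1-c\kappa^2)\}^n\le e^{-cn\kappa^2/2}.$$
The probability of a miss is at most $|\mathcal N|^{1/2}Te^{-cn\kappa^2/2}$. This is at most $1/T$ when $n\ge CD_0$. $\square$

**Lemma EC.4.** *Let $s\ge2$ and $d\ge s^4$. Take a shift with $K\in[\kappa,2\kappa]$, and put $v_0=\min_j\sigma'(u_0-b_0q_j)$. Every achievable $n\le T/2$ satisfies*
$$n\ge\frac{c\log T}{\kappa^2}\qquad\text{and}\qquad n\ge\frac{c\,s\log d}{\kappa^2}\wedge\frac{v_0\log T}{16W^2},$$
*where $1/0=\infty$. If $K_3\le M\kappa^{2+\delta}$, this also holds for changes restricted by (3).*

**Proof.** *Construction.* Let $N=\lfloor(d-1)/(s-1)\rfloor\ge d^{3/4}/2$. The covariate has an intercept and $s-1$ blocks of length $N$, padded with zeros. For each consumer, draw a segment $J$ uniformly from $\{1,\dots,s-1\}$ and reveal it to the seller. Draw $\zeta_1,\dots,\zeta_N$ independently from $\mu$. Block $J$ contains the values $(\zeta_i-\bar u)/|U|$, and the other blocks are zero.

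Set $\alpha_0=u_0e_1$. For $\iota\in\{1,\dots,N\}^{s-1}$, let $\alpha_1$ have intercept $\bar u$ and entry $|U|$ at position $\iota_g$ of each block $g$. The post-change utility is $\zeta_{\iota_J}\sim\mu$. Thus Assumption 1 holds, the change has size $K$, and the left side of (3) equals $K_3$.

Take $\tau=n$. Let $\mathbb P_0$ and $\mathbb P_\iota$ be the laws of the first $2n$ experiments without and with the change, including the policy's randomization. Let $\overline{\mathbb P}$ be the mixture over uniform $\iota$. Data processing on the event $\{\widehat\tau\le2n\}$ shows that both $\mathrm{KL}(\mathbb P_\iota\|\mathbb P_0)$ and $\mathrm{KL}(\overline{\mathbb P}\|\mathbb P_0)$ are at least
$$(1-1/T)\log T-\log2\ge\tfrac14\log T.$$
At any price, the $\chi^2$ divergence of one post-change response is at most $C\{(\zeta_{\iota_J}-u_0)^2+(b_1-b_0)^2\}$. Hence $\mathrm{KL}(\mathbb P_\iota\|\mathbb P_0)\le Cn\kappa^2$, which proves the first bound.

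*Information in the mixture.* Let $\pi_{t,g}$ be the posterior of $\iota_g$ before experiment $t$, and let $D_j=\int\sigma(u-b_1q_j)d\mu$. Under $\overline{\mathbb P}$, the conditional purchase probability at $q_j$ after the change is
$$D_j+\sum_i\pi_{t,J}(i)\{\sigma(\zeta_i-b_1q_j)-D_j\}.$$
Given the past and $J$, the summands are independent and centered. Their sum has variance at most $K^2\sum_i\pi_{t,J}(i)^2$. We bound its square at the chosen price by the sum of its squares over all $m$ prices. The chain rule and the Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/\{y(1-y)\}$ give
$$\mathrm{KL}(\overline{\mathbb P}\|\mathbb P_0)\le\frac{2n}{v_0}\Big\{W^2+mK^2\max_{t,g}\overline{\mathbb E}\sum_i\pi_{t,g}(i)^2\Big\}.\tag{EC.7}$$

*The posterior stays diffuse.* Fix $t$. The likelihood ratio of the past under $\iota$ against no change factors as $\prod_g\Lambda_g(\iota_g)$, where $\Lambda_g$ collects the post-change responses from segment $g$. With $\overline\Lambda_g=N^{-1}\sum_i\Lambda_g(i)$, we have $\pi_{t,g}(i)=\Lambda_g(i)/(N\overline\Lambda_g)$.

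The product $\prod_{g'\ne g}\overline\Lambda_{g'}$ is the likelihood ratio of a mixture in which segment $g$ does not change. Hence $\overline{\mathbb E}(1/\overline\Lambda_g)=1$. Iterating the $\chi^2$ bound gives $\overline{\mathbb E}\Lambda_g(\iota_g)\le\exp(Cn\kappa^2/s)$. By the Cauchy–Schwarz inequality,
$$\overline{\mathbb E}\sum_i\pi_{t,g}(i)^2=\overline{\mathbb E}\,\pi_{t,g}(\iota_g)\le\overline{\mathbb E}\sqrt{\pi_{t,g}(\iota_g)}\le N^{-1/2}\exp(Cn\kappa^2/s).$$

Suppose $n\le c_1s\log d/\kappa^2$, with $c_1$ small. The last display is then at most $2d^{-1/3}$. Since $s\le d^{1/4}$, the second term of (EC.7) contributes at most $Cc_1d^{-1/12}\log d\le\frac18\log T$. Therefore $2nW^2/v_0\ge\frac18\log T$, as required. $\square$

**Proofs of Theorems 1 and 2.** Since $D_0\le T$, Lemma EC.4 gives the lower bound $c\,(D_0\wedge W^{-2}\log T)$. Parts (iv)–(vi) of Proposition 1 supply the shifts for Theorem 1. Parts (iv) and (vii) supply those for Theorem 2.

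For the upper bounds, Lemma EC.3 always gives $CD_0$. In Proposition 2, take $\widehat u$ to be $z^\top\alpha_0$ rounded to an arbitrarily fine grid of $U$. For small $\kappa$, Proposition 1 gives the following choices in (1).

| Case | $(\lambda_1,\lambda_2,\lambda_0)$ | Lower bound on $\Delta$ |
|---|---|---|
| $\rho>0$ | $(c\rho,\ 0,\ 0)$ | $c\rho\kappa^2/4$ |
| $\rho=0$ | $(c\kappa^2/2,\ 0,\ c\kappa^4/16)$ | $c\kappa^4/8$ |
| $m\ge4$, under (3) | $(c,\ 1,\ 0)$ | $c\kappa^2/4$ |

Proposition 2 then gives the remaining bounds. $\square$

## E. Proofs of Theorem 3 and Corollary 1

**Lemma EC.5.** *Let $x_1,\dots,x_n>0$, with repetitions allowed, and put $\Theta(t)=\sum_j\arctan\sqrt{x_j/t}$, with $\Theta(0)=n\pi/2$. Call $t\ge0$ a node if $\Theta(t)\in\pi\mathbb Z$. There are positive weights $\omega_t$ such that*
$$\int_0^\infty\frac{f(t)}{\sqrt t}\,dt=\sum_{\text{nodes }t}\omega_tf(t)$$
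*whenever $f=P/\prod_j(t+x_j)$ for a real polynomial $P$ of degree at most $n-2$.*

**Proof.** Let $a_j=\sqrt{x_j}$, $Z(r)=\prod_j(r+ia_j)/(r-ia_j)$ and $H(r)=f(r^2)/\{1-Z(r)\}$. In the open upper half-plane, $|Z|>1$ and the poles of $f(r^2)$ are cancelled by those of $Z$. Thus $H$ has no poles there. Also, $H(r)=O(|r|^{-3})$.

On the real line, $Z=e^{2i\vartheta}$, where $\vartheta(r)=\sum_j\operatorname{arccot}(r/a_j)$ has negative derivative. The solutions of $Z(r)=1$ are the real $r$ for which $r^2$ is a node. At these points $H$ has at most simple poles, with residues $f(r^2)/(2i|\vartheta'(r)|)$.

The principal value of $\int_{\mathbb R}H$ is $\pi i$ times the sum of these residues. Take real parts and use $\operatorname{Re}\{1/(1-Z)\}=1/2$. This gives
$$\int_{\mathbb R}f(r^2)\,dr=\pi\sum_{Z(r)=1}\frac{f(r^2)}{|\vartheta'(r)|},$$
which is the claim after substituting $t=r^2$. $\square$

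**Proof of Theorem 3.** Use the notation of (EC.2). Put $t_\pm=e^{u_\pm}$ and
$$\Psi(t)=\sum_{j=1}^m\arctan\sqrt{x_j/t},\qquad\Phi(t)=\frac{m\pi}2-\Psi(t).$$
Then $A(b)=\max\{\Phi(t_-),\Psi(t_+)\}$.

*The case $A(b)\ge\pi$.* Replacing $(u,q)$ by $(-u,-q)$ preserves $\rho(b)$ and exchanges the two sums. We may therefore assume $\Psi(t_+)\ge\pi$. Choose $t_*\ge t_+$ with $\Psi(t_*)=\pi$.

With $Z$ built from $x_1,\dots,x_m$, we have $\sin^2\Psi(r^2)=\frac12-\frac14\{Z(r)+Z(r)^{-1}\}$. This is an even rational function of $r$ with denominator $Q(r^2)$, and it vanishes at infinity. Thus $\sin^2\Psi=P_1/Q$ with $\deg P_1\le m-1$, and $P_1$ has a double zero at $t_*$. Consequently,
$$G(t)=\frac{\sin^2\Psi(t)}{t_*-t}$$
equals $G_w$ for some $w$ with $w^\top\mathbf 1=0$. It is nonnegative on $(0,t_+]$ and vanishes at every node. By Lemma EC.5, $\int_0^\infty G(t)t^{-1/2}dt=0$. Writing $\gamma=w^\top q$, we obtain from (EC.2) that
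$$b\gamma=\int_0^\infty G(t)\Big(\sqrt{\frac{t_*}t}-1\Big)dt=\int_0^\infty\frac{\sin^2\Psi(t)}{\sqrt t\,(\sqrt t+\sqrt{t_*})}\,dt>0.\tag{EC.8}$$
Hence $\widetilde w=w+\gamma(e_1-e_m)/(q_m-q_1)$ lies in $\mathcal C$, and on $U$,
$$\widetilde w^\top S(u,b)\ge\gamma\,\frac{\sigma(u-bq_1)-\sigma(u-bq_m)}{q_m-q_1}>0.\tag{EC.9}$$

*The case $A(b)\le\pi/2$.* Suppose $w\in\mathcal C$ has $G_w\ge0$ on $[t_-,t_+]$. We must show that $w=0$. For $x>0$, put
$$J(x)=\int_0^\infty G_w(t)\frac{\sqrt t}{t+x}\,dt=\pi\sum_j\frac{w_j}{\sqrt x+\sqrt{x_j}}.$$
We apply Lemma EC.5 to $f(t)=tG_w(t)/(t+x)$. If $m$ is odd, append $x$ to $x_1,\dots,x_m$. If $m$ is even, append both $x$ and $x'=t_-t_+/x$. In each case $n$ is even, the degree condition holds, and $f(0)=0$. Every positive node satisfies both $\Theta\ge\pi$ and $n\pi/2-\Theta\ge\pi$.

For $t>t_+$, we have $\Psi(t)<\pi/2$. The appended angles also total less than $\pi/2$; when there are two, this follows from $xx'<t^2$. So $t$ is not a node. For $t<t_-$, the same argument applies to $\Phi$ and the complementary angles, using $xx'>t^2$.

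All positive nodes thus lie in $[t_-,t_+]$, and $J(x)\ge0$. By Fubini's theorem and (EC.2),
$$\int_0^\infty\frac{J(x)}{\sqrt x}\,dx=\pi\int_0^\infty G_w(t)\,dt=0 .$$
Thus $J\equiv0$, and its explicit formula forces $w=0$.

*Sharpness.* With two prices, $\rho(b)<0$ always, while $A(b)\to\pi$ as $u_+\to-\infty$.

For the other constant, take $U=[-B,B]$, fix $q_1<q_2$, and let $q_3\to\infty$. The lottery on $\{q_1,q_3\}$ with mean $q_2$ puts weight tending to one on $q_1$. For large $q_3$, it therefore outsells the sure price $q_2$ throughout $U$. So $\rho(b)>0$, although $A(b)\le\pi/2+O(e^{-B/2})$. $\square$

**Proof of Corollary 1.** Here $A(b)=\sum_j\arctan e^{(bq_j-B)/2}$. Each term is at least $\arctan e^{-B/2}\ge\frac\pi4e^{-B/2}$. At $b=b_-$, each is at most $e^{(b_-p_+-B)/2}$. Apply Theorem 3. $\square$

## F. Proof of Theorem 4

In this section, constants depend only on $I$ and $b_\pm$.

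**Upper bound.** Take $m=\lceil4e^{B/2}\rceil$ equally spaced prices, including the endpoints of $I$. Then $\Psi(t_+)\ge\pi$ for every $b$. Consider the vector $w$ behind (EC.8). The residues of $G$ are
$$w_j=\frac{x_j}{t_*+x_j}\prod_{k\ne j}\coth\frac{b(q_j-q_k)}4,\qquad\text{so}\qquad|w_j|\le\frac{(Cm)^{m-1}}{(j-1)!\,(m-j)!}\le e^{C'm}.$$
Differentiation gives $-t\Psi'(t)\le\Psi(t)/2$. Hence (EC.8) yields
$$b\gamma\ge\frac12\int_{t_*}^\infty\sin^2\Psi(t)\,\frac{dt}t\ge\int_0^\pi\frac{\sin^2x}x\,dx\ge\frac12 .$$
The quotient in (EC.9) is at least $ce^{-B}$. Normalizing $\widetilde w$ therefore gives $\rho\ge e^{-Cm}$.

The logit has Lipschitz constant at most $Ce^B$ on the relevant range, and $V\le B^2$. So the constants in (EC.3) and (EC.4) are at most $e^{CB}$, and $W\ge e^{-Cm}K^2$ for all shifts. Proposition 2 now gives $\mathcal D\le e^{Cm}\kappa^{-4}\log T$ for all $s$ and $d$.

**Lower bound.** Choose $m_0=\lfloor\frac\pi2e^{(B-b_-p_+)/2}\rfloor\ge2$ auxiliary prices in $I$, including its endpoints. By Corollary 1 and Proposition 1(vi), there is a shift with $u_0=0$ and $K\in[\kappa,2\kappa]$ such that
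$$f(p)=\int\sigma(u-b_1p)\,d\mu-\sigma(-b_0p)$$
vanishes at all these prices.

Fix a bounded open rectangle $\Omega\supset I$ inside the strip $|\operatorname{Im}p|<\pi/(2b_+)$. On $|\operatorname{Im}x|\le\pi/2$, the function $\sigma$ is analytic and its first two derivatives are bounded. Uniformly on $\Omega$,
$$f(p)=\sigma'(-b_0p)\{\bar u-(b_1-b_0)p\}+O(\kappa^2).$$
Since $f$ vanishes at both endpoints of $I$, we have $|\bar u|+|b_1-b_0|\le C\kappa^2$. Thus $|f|\le C\kappa^2$ on $\Omega$.

Map $\Omega$ conformally onto the unit disc, and divide $f$ by the Blaschke factors of its $m_0$ zeros. On the compact image of $I$, each factor has modulus at most a constant $\varrho<1$. The maximum principle gives $|f|\le C\kappa^2\varrho^{m_0}$ on $I$.

For any finite $\mathcal P\subset I$, this shift therefore has $W\le C\kappa^2\varrho^{m_0}$ and $v_0\ge c$. Apply Lemma EC.4 with $s=2$ and let $d\to\infty$. We obtain
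$$\sup_{s,d}\mathcal D\ge\frac T2\wedge\frac{c\,\varrho^{-2m_0}\log T}{\kappa^4}.$$
Since $m_0\asymp e^{B/2}$, this proves the lower bound for large $B$. $\square$
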